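# Complexity of a bundle method with polylogarithmic bundle size for piecewise smooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle methods are known to converge linearly on convex functions with $k$ smooth pieces and quadratic growth if they keep $k$ cuts. This paper develops a method that does so with $O(\log^3 k)$ linear combinations of subgradients. Its oracle complexity is polynomial in $k$ and $\log(1/\varepsilon)$. A lower bound shows that, for polyhedral functions, this complexity is optimal up to logarithms among all methods that keep at most $k/2$ such combinations.

## 1. Introduction

Bundle methods that aggregate their cuts need little memory, but their global guarantees are no better than those of the subgradient method. Guigues, Monteiro, Tran and Henarejos [8] found adaptive one-cut and two-cut methods competitive with larger bundles on MaxQuad and similar finite maxima. On such problems, however, their bound grows like $1/\varepsilon$ even under strong convexity, while a large bundle converges linearly. This paper asks how much of the bundle is needed for linear convergence. The answer is that the number of stored vectors can be exponentially smaller than the number of pieces.

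We write $P_W$ for the orthogonal projector onto a subspace $W$, and $\ell_f(\cdot;x)=f(x)+\langle f'(x),\cdot-x\rangle$. The volume of a list of vectors is that of the parallelepiped they span. The empty list has volume $1$.

The problem is
$$\phi_*=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\},\tag{1}$$
with solution set $X^*$, a starting point $x_0$, and the following assumptions.

- **(A1)** $f,h:\mathbb R^n\to\mathbb R$ are convex and $\nabla h$ is $L_h$-Lipschitz. An oracle call at $x$ returns $f(x)$, $h(x)$, $\nabla h(x)$ and $f'(x)$, where $f'$ is a fixed selection of $\partial f$.
- **(A2)** The set $X_0=\{\phi\le\phi(x_0)\}$ has diameter at most $R$. For some $\mu\ge0$ we have $\phi-\phi_*\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$ on $X_0$.
- **(A3)** $\mathbb R^n$ is partitioned into $k\ge2$ unknown sets, called pieces, and $f'$ is $L$-Lipschitz on each piece.

A maximum of $k$ convex $L$-smooth functions satisfies (A3) if the oracle returns the gradient of an active function. No nondegeneracy is assumed. The assumptions imply that some $G$ satisfies
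$$\|f'(x)+\nabla h(x')\|\le G+L\|x-x'\|\qquad(x\in\mathbb R^n,\ x'\in X_0).\tag{2}$$
In particular $\phi(x_0)-\phi_*\le GR$. The constant $G$ accounts for the jumps of $f'$, and it enters our bounds only through logarithms.

**Definition 1.1.** An *$m$-vector method* maintains subspaces $\mathcal M_t$ of dimension at most $m$, with $\mathcal M_0=\{0\}$. It queries a point $x_t\in x_0+\mathcal M_t$ and then chooses
$$\mathcal M_{t+1}\subset\mathcal M_t+\operatorname{span}\{f'(x_t),\nabla h(x_t)\}.$$
After $T$ calls it outputs a point of $x_0+\mathcal M_T$. Its choices may be random and may depend on the whole history.

When $h$ is a multiple of $\|\cdot-x_0\|^2$, a proximal bundle method with $B$ cuts is a $(B+2)$-vector method, whatever its stepsize and aggregation rules. Conversely, when $h=0$, an $m$-vector method can be run with $2m$ ordinary aggregate cuts, because a linear combination is a difference of multiples of two convex combinations.

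We prove two results.

1. A randomized $O(\log^3k)$-vector method solves (1) with a number of calls that is independent of $n$ and polynomial in $k$. When $\mu>0$, this number is polylogarithmic in $1/\varepsilon$, and it is $O(\log(1/\varepsilon))$ for each fixed $k$ (Theorem 3.5).
2. Every $m$-vector method with $m\le k-3$ needs more than $\lfloor(k-m)/3\rfloor^2$ calls to approximate one proximal point of a polyhedral function with $k$ pieces (Theorem 4.1). For $m\le k/2$ this matches the first result up to logarithms.

Aggregation was developed by Kiwiel [10], and sharp sublinear bounds for aggregated models appear in [4, 12]. Davis and Jiang [3] obtain a nearly linear rate with little memory, but locally and under regularity conditions at the solution.

The closest results are due to Zhang and Sra [19] and to Lin and Zhang [14, 15]. Under a condition slightly weaker than (A3), they prove global linear convergence, the best bound being $O(k\sqrt{L/\mu}\log(1/\varepsilon))$. All of these guarantees require at least $k$ cuts, and [15, Remark 4.1] leaves the necessity of that requirement open. Our results show that nearly $k$ vectors are needed for a bound linear in $k$, but not for linear convergence. Memory measured in bits is studied in [16, 17]. Our hard instance adapts that of [16], which combines a null-space penalty with a Nemirovski chain.

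The method uses several classical tools: the center-of-gravity method [7, 11], Khachiyan's rounding [9], the Dvoretzky–Rogers lemma [5], the Johnson–Lindenstrauss lemma [2], and Bentley–Saxe merging [1]. The pigeonhole argument on repeated pieces is from [19]. The compression step was suggested by the study of large subspaces of $\ell_\infty^k$ [6] and by superposition memories [18].

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes. The compression step is analyzed in Appendix A.

## 2. The Replay Bundle method

The Replay Bundle (RB) method does not store its cuts. It stores a few vectors whose span contains points at which the oracle will return those cuts again. It has three components:

- a blackbox that replaces part of the bundle by cuts obtainable from fewer vectors;
- a subroutine, called a cycle, that looks for a decrease near a center;
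- a main loop that moves the center or halves an estimate of the optimality gap.

Fix $\gamma\in(0,1]$ and $0<\varepsilon\le GR$. Constants in $O(\cdot)$ depend only on $\gamma$. Set
$$Z=\frac{9GR}{\varepsilon},\qquad \Lambda=\ln(kZ),\qquad \Lambda_*=\min\{\Lambda,3^k\},\qquad b=\lceil2e^{24/\gamma}\rceil,$$
$$\theta=\tfrac12(3k)^{-\gamma/2},\qquad \rho=\frac{500\sqrt{k\Lambda_*}}{\theta},\qquad \hat L=L_h+4\rho^2L.$$
Note that $\Lambda\ge2$, $\ln(1/\theta)\le\Lambda$ and $\min\{\Lambda,k\}\le\Lambda_*$. Let $m_0=\lceil C_0\ln k\rceil$, where $C_0$ is the absolute constant in Lemma A.1.

A cycle has a center $x^c\in X_0$, a radius $r>0$ and a target decrease $\Delta>0$, with
$$\hat Lr^2\le\Delta,\qquad r/\Delta\le8R/\varepsilon.\tag{3}$$
Put $F=f+\ell_h(\cdot;x^c)$ and $F'=f'+\nabla h(x^c)$. For $u\in\mathbb R^n$ define
$$\ell_u(v)=\ell_F(x^c+rv;\,x^c+ru),\qquad e(u)=F(x^c)-\ell_u(0)\ge0,\qquad z(u)=\frac{rF'(x^c+ru)}{e(u)+\Delta}.$$
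Then
$$\ell_u(v)=F(x^c)+\Delta+(e(u)+\Delta)\big(\langle z(u),v\rangle-1\big).\tag{4}$$
When $\|u\|\le\rho$, we call $z(u)$ a *cut* with *address* $u$. Its *type* is the piece containing $x^c+ru$. Types are used only in the analysis.

The *bundle* is a linearly independent list of cuts $y_1,\dots,y_N$ with span $W$. It is *reduced* if each cut has distance at least $\theta$ from the span of the others. The bundle is divided into *groups*. For each group, RB stores some vectors that span the addresses of its cuts. It also stores the scalar coefficients of those addresses and the Gram matrix of the bundle.

A *pass* re-evaluates $y_1,\dots,y_N$ one at a time, using $N$ calls. During a pass RB can accumulate prescribed linear combinations of the $y_t$, or compute their inner products with a stored vector. All other operations in $W$ use only coordinates and the Gram matrix.

### 2.1 Bundle compression blackbox

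The idea is as follows. In suitable coordinates, the known cuts have length $O(1)$, and there are many orthonormal directions $\omega_j$ along which some known cut has a component of constant size. A random map into dimension $O(\log k)$ nearly preserves inner products between these directions and all $k$ types, including types not yet seen. A query at the compressed version of $\omega_j$ therefore returns either a long cut or a cut correlated with $\omega_j$. Long cuts are used to correct the coordinates. When none appears, $O(\log k)$ stored vectors give access to many independent cuts.

---

**Bundle Compression (BC)**

**Input:** a reduced bundle and a union of groups, labeled $y_1,\dots,y_s$.

0. Let $U$ be the $n\times s$ matrix with columns in $W$ such that $U^Ty_t$ is the $t$-th unit vector for $t\le s$ and is zero for $t>s$. It is kept in coordinates only. Set $D=\mathbb R^s$.

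1. *(New round.)* Let $d=\dim D$. If $d\le s/\Lambda$, replace $y_1,\dots,y_s$ by one group containing all selected cuts, update the Gram matrix, and **stop**. Otherwise set
$$\pi=P_DU^T,\qquad \mathcal A=\{\pi y_1,\dots,\pi y_s\},\qquad H=0.$$
Identify $D$ isometrically with $\mathbb R^d$. Throughout the round, $Q$ denotes $(d/s)I+H$.

2. *(New attempt.)* While some $a\in\mathcal A$ has $a^TQ^{-1}a>4$, set
$$H\leftarrow\Big(1-\frac1{2d}\Big)H+aa^T.$$
Then choose orthonormal $\omega_j\in D$ and $a_j\in\mathcal A$, for $j\le\lceil d/2\rceil$, with $\langle Q^{-1/2}a_j,\omega_j\rangle\ge2/5$.

3. Let $B=UQ^{-1/2}$, a map from $D$ to $W$, so that $B^T=Q^{-1/2}\pi$. Draw a $d\times m_0$ matrix $\Omega$ with independent $N(0,1/m_0)$ entries, and form $K=B\Omega$ in one pass. Define
$$u_j=3K\Omega^T\omega_j,\qquad z_j=z(u_j),\qquad p_j=B^Tz_j.$$
If some $\|u_j\|>\rho$, go to step 2. Otherwise evaluate the $z_j$ one at a time and record $\|K^Tz_j\|$.

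4. For an index $j$ maximizing $\|K^Tz_j\|$, compute $p_j$ in one pass. If $\|p_j\|>5$, add $\pi z_j$ to $\mathcal A$ and go to step 2.

5. Compute all $p_j$. Repeatedly pick one whose distance from the span of those already picked in this attempt is at least $1/8$, until none remains. If fewer than $d/5000$ were picked, go to step 2. Otherwise *select* the corresponding $z_j$, and store $K$ and their address coefficients. Replace $D$ by the orthogonal complement in $D$ of the corresponding $\pi z_j$, and go to step 1.

---

The selected cuts need not be the old cuts, and need not span the same space. BC only guarantees that it loses little volume.

### 2.2 RB subroutine

The subroutine keeps a compact convex set $\mathcal C$ in the unit ball of $W$. This set follows changes of $W$ according to two rules.

- When $W$ shrinks to $W'$, replace $\mathcal C$ by $P_{W'}\mathcal C$.
- When $W$ grows to $W'$, replace $\mathcal C$ by $\{v\in W':\|v\|\le1,\ P_Wv\in\mathcal C\}$.

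A call to BC counts as removing its input cuts and then adding its output cuts.

---

**RB subroutine**

**Input:** $(x^c,r,\Delta)$ satisfying (3).

0. Start with the empty bundle and $\mathcal C=W=\{0\}$.

1. Form the centroid $u$ of $\mathcal C$ in one pass and query $x^c+ru$. If $F(x^c+ru)\le F(x^c)-\Delta$, declare the cycle **good** and return this point. Otherwise compute the coordinates of $P_Wz(u)$ in one pass.

2. If $\operatorname{dist}(z(u),W)>1/2$, go to step 3. Otherwise make a *null step*:
$$\mathcal C\leftarrow\{v\in\mathcal C:\ell_u(v)\le F(x^c)-\tfrac32\Delta\}.$$
If $\mathcal C$ contains no ball of $W$ of radius $1/(4Z)$, declare the cycle **bad** and stop. Otherwise go to step 1.

3. *Insert* $z(u)$ into the bundle as a new group, storing $u$.

4. While some cut has distance less than $\theta$ from the span of the others, *delete* one such cut. Discard empty groups.

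5. If $b$ groups have the same value of $\lfloor\log_2(\text{size})\rfloor$, apply BC to their union and go to step 4. Otherwise go to step 1.

---

### 2.3 Main loop of RB

---

**RB main loop**

0. Set $x^c=x_0$ and $E=GR/2$.

1. If $2E\le\varepsilon$, **stop** and return $x^c$. Otherwise set
$$R_E=\min\{R,2\sqrt{E/\mu}\},\qquad \tau=\min\Big\{1,\frac{E}{4\hat LR_E^2}\Big\},\qquad r=\tau R_E,\qquad \Delta=\frac{\tau E}4.$$

2. Run the subroutine. If the cycle is good, replace $x^c$ by its output. If it is bad, halve $E$. Go to step 1.

---

Division by zero is read as $+\infty$. These choices satisfy (3).

*Remark on the cost model.* We count oracle calls and stored vectors of $\mathbb R^n$. The remaining data consist of $\mathrm{poly}(k,\Lambda)$ scalars, independently of $n$. Computations on those scalars, including centroids, are assumed exact and are not counted. The numerical constants are large and have not been optimized.

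## 3. Complexity analysis

The goal is Theorem 3.5. After recording three properties of cuts, we bound

- (i) the cost of BC and the volume it loses;
- (ii) the total amount of insertion and compression in a cycle;
- (iii) the number of null steps in a cycle;
- (iv) the number of cycles.

**Lemma 3.1.** *Let $\|u\|,\|u'\|\le\rho$.*

*(a) $\|z(u)\|\le Z$.*

*(b) If $\langle z(u'),u\rangle\ge1$, then $\langle z(u),u\rangle\ge1$.*

*(c) If $z(u)$ and $z(u')$ have the same type, then $\|z(u)-tz(u')\|\le1/\rho$ for some $t\in[1/2,2]$.*

*Proof.* By (2) and (3),
$$\|z(u)\|\le\frac r\Delta(G+L\rho r)\le\frac{8GR}\varepsilon+1\le Z.$$

For (b), (4) gives $\ell_u(u)=F(x^c+ru)\ge\ell_{u'}(u)\ge F(x^c)+\Delta$. Apply (4) again to $\ell_u(u)$.

For (c), the affine function $\ell_u-\ell_{u'}$ has a gradient of norm at most $2L\rho r^2\le\Delta/(2\rho)$. It is nonnegative at $u$ and nonpositive at $u'$, so it vanishes at a point of norm at most $\rho$. Hence $|e(u)-e(u')|\le\Delta/2$. For $t=(e(u')+\Delta)/(e(u)+\Delta)$, the vector $z(u)-tz(u')$ is that gradient divided by $e(u)+\Delta$. ∎

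Since $1/\rho<\theta$, the cuts of a reduced bundle have distinct types. A reduced bundle therefore has at most $k$ cuts, and every pass costs $O(k)$ calls.

The next lemma is proved in Appendix A.

**Lemma 3.2.** *BC is well defined and terminates almost surely. For an input of $s$ cuts:*

*(a) the new group has between $s-s/\Lambda$ and $s$ cuts, and BC stores $O(\log^2k)$ additional vectors;*

*(b) the new bundle is linearly independent, and its volume is at least $e^{-4s}$ times that of the old bundle;*

*(c) conditionally on the past, BC makes $O(ks\Lambda_*)$ calls in expectation.*

An *update* is an insertion or a call to BC, together with the deletions that follow it. Its *weight* is $1$ for an insertion and $s$ for a compression of $s$ cuts.

**Proposition 3.3.** *The total weight $\mathcal W$ of the updates in a cycle is $O(k\Lambda_*)$.*

*Proof.* The function $\chi(s)=s\ln(3k/s)$ is increasing on $[0,k]$. For a bundle with group sizes $s_g$, define
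$$\Psi=\ln\operatorname{vol}(y_1,\dots,y_N)+N\ln\frac1\theta-\frac\gamma4\sum_g\chi(s_g).$$

An insertion multiplies the volume by more than $1/2$. It therefore raises $\Psi$ by at least
$$\frac\gamma2\ln(3k)-\frac\gamma4\ln(3k)\ge\frac\gamma4.$$
A deletion divides the volume by a number below $\theta$, so it does not lower $\Psi$.

A compression lowers the first term of $\Psi$ by at most $4s$, and the second by at most $(s/\Lambda)\ln(1/\theta)\le s$. Each merged group has size below $2s/b$, so $\sum_g\chi(s_g)$ falls by at least $s\ln(b/2)\ge24s/\gamma$. Thus $\Psi$ rises by at least $s$.

Every update therefore raises $\Psi$ by at least $\gamma/4$ times its weight. Initially $\Psi=0$, and $\Psi\le k\ln(Z/\theta)$ on reduced bundles. Hence $\mathcal W=O(k\Lambda)$.

It remains to prove $\mathcal W=O(k3^k)$. Let $Y$ and $Y'$ be the matrices of two reduced bundles with the same set of types, and let $W$ be the range of $Y$. The dual basis of $Y$ has norms at most $1/\theta$, so $\sigma_{\min}(Y)\ge\theta/\sqrt k\ge1/\rho$. Put
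$$A=(YY^T)^{1/2}+\rho^{-1}P_{W^\perp}.$$
Then $\|A^{-1}\|\le\rho$, and the columns of $A^{-1}Y$ are unit vectors. By Lemma 3.1(c), the columns of $A^{-1}Y'$ have norm at most $3$. The product of the $N$ largest eigenvalues of $A$ is $\operatorname{vol}Y$. Consequently $\operatorname{vol}Y'\le3^k\operatorname{vol}Y$, and symmetrically.

The values of $\Psi$ on reduced bundles thus lie in $2^k$ intervals of length $O(k\ln k)$. The updates that start in one interval have total weight $O(k\ln k)$, because $\Psi$ increases and the last of them has weight at most $k$. This gives $\mathcal W=O(2^kk\ln k)=O(k3^k)$. ∎

**Proposition 3.4.** *A cycle stores $O(\log^3k)$ vectors and makes $O(k^2\Lambda_*^2)$ calls in expectation. It is good whenever*
$$F(x^c+ru^*)\le F(x^c)-4\Delta\quad\text{for some }\|u^*\|\le1.\tag{5}$$

*Proof.* At step 1 there are at most $b(1+\log_2k)$ groups, and at other times there is at most one more. Lemma 3.2(a) then gives the storage bound.

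Next we count null steps. Until the cycle ends, $\mathcal C$ contains a ball of $W$ of radius $1/(4Z)$, since both rules for changing $W$ preserve this property. Its volume in $W$ is therefore at least $e^{-O(k\Lambda)}$.

Adding one dimension multiplies this volume by at most $2$. For a projection that removes one of $N$ dimensions, chord length is concave on the projected set $P\mathcal C$ and has maximum at least $1/(2Z)$. Hence
$$\operatorname{vol}_N\mathcal C\ge\frac{1}{2ZN}\operatorname{vol}_{N-1}(P\mathcal C).$$
So each one-dimensional change multiplies the volume by at most $e^{O(\Lambda)}$. There are at most $2\mathcal W$ such changes.

A null step cuts off the centroid, because $\ell_u(u)>F(x^c)-\Delta$. By Grünbaum's inequality [7], a halfspace that excludes the centroid contains at most a fraction $1-1/e$ of the volume. There are therefore $O(\Lambda(k+\mathcal W))$ null steps.

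There are also at most $k$ consecutive null steps. Indeed, suppose that a null step at $u$ is followed, with no insertion in between, by a query $u'$ of the same type. Convexity and (A3) give
$$F(x^c+ru')\le\ell_u(u')+4Lr^2\le F(x^c)-\tfrac32\Delta+\Delta/\rho^2,$$
so the cycle ends at $u'$.

Combining the two counts with Proposition 3.3 gives $O(k\Lambda_*\min\{\Lambda,k\})=O(k\Lambda_*^2)$ null steps. Each null step or insertion costs $O(k)$ calls. All compressions together cost $O(k^2\Lambda_*^2)$ calls in expectation, by Lemma 3.2(c) and Proposition 3.3.

Finally, assume (5) and put $\bar u=u^*/2$. We claim that $\mathcal C$ always contains the ball of $W$ with center $P_W\bar u$ and radius $1/(4Z)$. Changes of $W$ preserve this property. At a null step,
$$\ell_u(\bar u)=\tfrac12\ell_u(0)+\tfrac12\ell_u(u^*)\le F(x^c)-\tfrac12e(u)-2\Delta.$$
For $v$ in the ball,
$$\langle z(u),v-\bar u\rangle\le\frac{Z}{4Z}+\operatorname{dist}(z(u),W)\,\|\bar u\|\le\frac12.$$
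By (4), $\ell_u(v)\le\ell_u(\bar u)+(e(u)+\Delta)/2\le F(x^c)-\frac32\Delta$. The ball survives, so the cycle cannot be bad. ∎

**Theorem 3.5.** *Under (A1)–(A3), RB is an $O(\log^3k)$-vector method. It terminates almost surely, and its output always satisfies $\phi(x^c)-\phi_*\le\varepsilon$. Its expected number of oracle calls is $O(T_1T_2)$, where*
$$T_1=\ln Z+\big(L_h+k^{1+\gamma}\Lambda_*L\big)\min\Big\{\frac{\ln Z}{\mu},\frac{R^2}{\varepsilon}\Big\},\qquad T_2=k^2\Lambda_*^2,$$
*with $Z=9GR/\varepsilon$ and $\Lambda_*=\min\{\ln(kZ),3^k\}$.*

*Proof.* We have $F\le\phi\le F+\frac{L_h}2\|\cdot-x^c\|^2$. By (3), a good cycle lowers $\phi(x^c)$ by at least $\Delta/2=\tau E/8$.

We show that $\phi(x^c)-\phi_*\le2E$ throughout. This holds initially. It implies that a nearest solution $x_*$ is within distance $R_E$ of $x^c$. If $\phi(x^c)-\phi_*>E$, then
$$F\big(x^c+\tau(x_*-x^c)\big)\le\phi(x^c)-\tau E=F(x^c)-4\Delta,$$
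and the cycle is good by Proposition 3.4. A bad cycle therefore certifies a gap of at most $E$, and halving $E$ preserves the invariant.

Each value of $E$ is used for at most $1+16/\tau=O(1+\hat LR_E^2/E)$ cycles. The values of $E$ decrease geometrically from $GR/2$ and stay above $\varepsilon/2$. Also $R_E^2/E=\min\{R^2/E,4/\mu\}$ and $\rho^2=O(k^{1+\gamma}\Lambda_*)$. Summing over $E$ gives $O(T_1)$ cycles. Proposition 3.4 completes the proof. ∎

For $\mu>0$, the bound $\Lambda_*\le\ln(kZ)$ makes the complexity polynomial in $k$ and $\log(1/\varepsilon)$. The bound $\Lambda_*\le3^k$ makes it $O(\log(1/\varepsilon))$ for fixed $k$. By comparison, the bound in [8] contains a term $\overline M_f^2/(\mu\varepsilon)$, where $\overline M_f$ measures the jumps of $f'$.

The dependence on curvature can be accelerated.

**Corollary 3.6.** *Suppose in addition that $\phi$ is $\mu$-strongly convex with $\mu>0$. Then an $O(\log^3k)$-vector method finds an $\varepsilon$-solution in*
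$$\tilde O\Big(k^2\sqrt{1+(L_h+k^{1+\gamma}L)/\mu}\Big)$$
*expected calls. Here $\tilde O$ hides a fixed power of $\ln\big(k+(L+L_h)/\mu+G^2/(\mu\varepsilon)\big)$.*

*Proof.* Let $\beta=\mu+L_h+k^{1+\gamma}L$ and $\xi=\mu/(\mu+\beta)$. Let $E_0=\phi(x_0)-\phi_*\le G^2/(2\mu)$. By returning the better of $x_0$ and the last iterate, we may assume $E_0>\varepsilon$.

Starting with $\hat x_0=x_0$, let $x_j$ minimize $\phi+\frac\beta2\|\cdot-\hat x_{j-1}\|^2$ to accuracy $\varepsilon_j=\frac29\varepsilon(1-\sqrt\xi/2)^j$, and set
$$\hat x_j=x_j+\frac{1-\sqrt\xi}{1+\sqrt\xi}(x_j-x_{j-1}).$$
Theorem 3.1 of [13] states that accuracies at most $\frac29E_0(1-\sqrt\xi/2)^j$ guarantee
$$\phi(x_j)-\phi_*\le\frac{32}\xi(1-\sqrt\xi/2)^{j+1}E_0.$$
Thus $\tilde O(\xi^{-1/2})$ subproblems suffice, and $\|\hat x_j-x_0\|=O(G/(\mu\sqrt\xi))$.

Solve each subproblem by RB from $x_0$, adding the quadratic to $h$. Its constants can be taken as $G'=O(G\xi^{-3/2})$, $R'=O(G'/\beta)$, $L_h'=L_h+\beta$ and $\mu'=\mu+\beta$. Also $\varepsilon_j=\Omega(\xi\mu\varepsilon^2/G^2)$. By Theorem 3.5, each subproblem costs $\tilde O(k^2)$ expected calls. ∎

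## 4. Lower complexity bound

Let $f$ be a maximum of $k$ affine functions and let $h=\frac12\|\cdot\|^2$, so that (1) is a proximal subproblem. A method that keeps all cuts solves it exactly in $k+1$ calls. The next theorem shows that omitting cuts has a quadratic price.

**Theorem 4.1.** *Let $1\le m\le k-3$, $n\ge k-1$ and $q=\lfloor(k-m)/3\rfloor$. Take $x_0=0$, $h=\frac12\|\cdot\|^2$ and $\varepsilon=1/(4q)$. For every $m$-vector method making at most $q^2$ calls, there is a maximum $f$ of $k$ affine functions, with $GR\le k^{O(1)}$, on which the method outputs an $\varepsilon$-solution with probability at most $1/k$.*

*Proof.* **The instance.** Let $V$ be a subspace of dimension $p=k-q-1\ge m+2q-1$, and write $x_V=P_Vx$. Let $a_0,\dots,a_p$ be the unit vertices of a regular simplex in $V$ centered at zero, so that $\max_i\langle a_i,x\rangle\ge\|x_V\|/p$. Choose orthonormal $w_1,\dots,w_q\in V^\perp$ and independent uniform unit vectors $c_1,\dots,c_q\in V$. Put
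$$\delta=\frac1{16q^2},\qquad\eta=\frac{\delta}{2k^5},\qquad M=p\Big(1+\frac1\eta\Big),$$
$$f_t(x)=\max\Big\{\max_i\big(M\langle a_i,x\rangle-1\big),\ \max_{1\le j\le t}\big(\langle w_j+c_j,x\rangle-j\delta\big)\Big\}.$$
Take $f=f_q$. Call the affine functions indexed by $j$ the *chain pieces*. The oracle returns the first active piece in the displayed order. All slopes have norm $k^{O(1)}$, so $G$ and $R$ can be chosen of that size.

The simplex pieces give $f(x)\ge(1+1/\eta)\|x_V\|-1$. Hence
$$f(x)\le\|x_V\|\quad\Longrightarrow\quad\|x_V\|\le\eta.\tag{6}$$
Call $x$ *$t$-clean* if $\|x_V\|\le\eta$ and $\langle w_t,x\rangle\le-\delta/2$.

**Progress requires clean points.** Suppose that exactly the chain pieces $1,\dots,t$ have been returned. The next query $x$ is orthogonal to $w_{t+1},\dots,w_q$. If it returns a new chain piece, then $\|x_V\|\le\eta$ by (6). Since $2\eta<\delta$, that piece must be $t+1$. If $t\ge1$, comparison with piece $t$ gives $\langle w_t,x\rangle\le-\delta+2\eta$, so $x$ is $t$-clean.

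The point $-q^{-1}\sum_jw_j$ shows that $\phi_*\le-1/(2q)$. An $\varepsilon$-solution therefore has $f(x)\le-4q\delta$. By (6) and comparison with piece $q$, it is $q$-clean.

**Each clean point requires $q$ further calls.** Let $\mathcal M$ be the memory just before the call that first returns chain piece $t$. Suppose that the first $t$-clean query or output $x$ is formed after at most $q-1$ further calls. Then
$$x\in\mathcal M+\operatorname{span}J+\mathbb R(w_t+c_t),$$
where $J$ is a set of at most $q-1$ slopes of $f_{t-1}$. The first two summands are orthogonal to $w_t$. The coefficient of $w_t+c_t$ is therefore $\langle w_t,x\rangle\le-\delta/2$. Projecting onto $V$ gives
$$\operatorname{dist}\big(c_t,\ P_V(\mathcal M+\operatorname{span}J)\big)\le2\eta/\delta=k^{-5}.\tag{7}$$

Condition on $c_1,\dots,c_{t-1}$ and on the randomness of the method. Until piece $t$ is returned, the run agrees with the run on $f_{t-1}$. Thus $\mathcal M$ is one of at most $q^2$ subspaces that do not depend on $c_t$. There are at most $k^{q-1}$ choices of $J$. Each resulting subspace in (7) has codimension at least $q$ in $V$.

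By [2, Lemma 2.2], a uniform unit vector in $\mathbb R^p$ has squared projection at most $\alpha q/p$ on a fixed $q$-dimensional subspace with probability at most $(e\alpha)^{q/2}$, for $\alpha<1$. The probability that (7) occurs for some $t$ is therefore at most
$$q^3k^{q-1}(ek^{-9})^{q/2}\le k^{2-3q}\le1/k.$$
Outside this event, an $\varepsilon$-solution requires at least $q(q+1)$ calls. Averaging over $c_1,\dots,c_q$ yields the required function. ∎

Taking $L=0$ and $L_h=\mu=1$ in Theorem 3.5 gives the matching upper bound.

**Corollary 4.2.** *Consider these proximal subproblems with $n\ge k$ and $GR/\varepsilon\le k^{C}$, for a sufficiently large constant $C$. There is a constant $C'$ such that, whenever*
$$C'\log^3k\le m\le k/2,$$
*the optimal expected oracle complexity of $m$-vector methods lies between $\Omega(k^2)$ and $O(k^2\log^3k)$.*

In the worst case, keeping half of the cuts is thus no better, up to logarithms, than keeping polylogarithmically many combinations. Theorem 4.1 also shows that a complexity of $\tilde O(k)$ requires $m\ge k-\tilde O(\sqrt k)$.

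## 5. Conclusion

Global linear convergence on piecewise smooth functions does not require one stored cut per piece. A polylogarithmic number of aggregated vectors suffices, at a cost polynomial in the number of pieces. For polyhedral proximal subproblems this cost is quadratic up to logarithms, and no stepsize or aggregation rule can improve on it.

Several questions remain. For curved pieces and constant condition number, our bounds place the optimal exponent of $k$ between $2$ and $5/2$. We do not know whether a constant number of vectors allows a complexity polynomial in $k$ and $\log(1/\varepsilon)$. Finally, unlike the method of [8], RB uses bounds on the problem constants and requires $h$ to be smooth. A parameter-free version with practical constants remains to be found.

## References

1. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms* 1, 1980.
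2. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 2003.
3. D. Davis, L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.
4. M. Díaz, B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM J. Optim.* 33, 2023.
5. A. Dvoretzky, C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proc. Natl. Acad. Sci. USA* 36, 1950.
6. T. Figiel, W. B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.* 37, 1980.
7. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
8. V. Guigues, R. D. C. Monteiro, B. Tran, A. W. Henarejos. Complexity and numerical experiments of a new adaptive generic proximal bundle method. arXiv preprint, 2024.
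9. L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21, 1996.
10. K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.* 27, 1983.
11. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 1965.
12. J. Liang, R. D. C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. *Math. Oper. Res.* 49, 2024.
13. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
14. Z. Lin, Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680.
15. Z. Lin, Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.
16. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.
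17. M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
18. T. A. Plate. Holographic reduced representations. *IEEE Trans. Neural Networks* 6, 1995.
19. Z. Zhang, S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.

## Appendix A. Technical results

We use the Gaussian form of the Johnson–Lindenstrauss lemma. It follows from the chi-squared tail bound, polarization and a union bound; compare [2].

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Let $\Omega$ be as in BC, and fix at most $4k$ vectors in $\mathbb R^d$. With probability at least $1-1/(2k)$, every two of them $v,v'$, possibly equal, satisfy*
$$\big|\langle\Omega^Tv,\Omega^Tv'\rangle-\langle v,v'\rangle\big|\le\frac{\|v\|\|v'\|}{200}.\tag{8}$$

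**Proof of Lemma 3.2.** Fix a round. The columns of $U$ have norm at most $1/\theta$, because the bundle is reduced. Also $Q\succeq(d/s)I$ and $s/d\le\min\{\Lambda,k\}\le\Lambda_*$. Hence
$$\|B\|_F^2\le\frac sd\cdot\frac s{\theta^2}\le\Big(\frac\rho{500}\Big)^2.\tag{9}$$

*Changes of $H$ and $\mathcal A$.* A change of $H$ produces a matrix $Q^+\succeq(1-\frac1{2d})(Q+aa^T)$. It therefore multiplies $\det Q$ by at least $5(1-\frac1{2d})^d\ge5/2$.

The vectors $\pi y_t$ are the projections onto $D$ of the unit vectors of $\mathbb R^s$. Thus $\sum_{t\le s}(\pi y_t)(\pi y_t)^T=I$ on $D$. The coefficients of the rank-one terms in $H$ sum to at most $2d$. It follows that
$$Q=\sum_{a\in\mathcal A}\lambda_aaa^T,\qquad\lambda_a\ge0,\qquad\sum_a\lambda_a\le3d.\tag{10}$$
Since $\|a\|\le\sqrt kZ/\theta$, the eigenvalues of $Q$ lie between $1/k$ and $3k^2Z^2/\theta^2$. So $H$ changes $O(d\Lambda)$ times in the round. Every addition to $\mathcal A$ forces such a change.

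Moreover, suppose that a cut $z$ has the type of a cut already represented in $\mathcal A$. After step 2, Lemma 3.1(c) and (9) give $\|B^Tz\|\le2\cdot2+1/500<5$. Each addition to $\mathcal A$ therefore has a new type. Altogether, there are $O(\min\{d\Lambda,k\})=O(d\Lambda_*)$ additions.

*Existence of the directions $\omega_j$.* Suppose that fewer than $d/2$ directions have been chosen, and let $P$ project onto their orthogonal complement in $D$. By (10),
$$\sum_a\lambda_a\|PQ^{-1/2}a\|^2=\operatorname{tr}P>d/2.$$
Some $a\in\mathcal A$ thus has $\|PQ^{-1/2}a\|\ge1/\sqrt6>2/5$. Normalizing this vector gives the next direction.

*Regular attempts.* Fix one cut $\bar z_i$ of every type that occurs in the ball $\|u\|\le\rho$. These cuts need not be known to the method. Call an attempt *regular* if (8) holds for the family consisting of the $\omega_j$, the $Q^{-1/2}a_j$, the $B^T\bar z_i$, and a basis of right singular vectors of $B$. This family is fixed before $\Omega$ is drawn. An attempt is therefore regular with conditional probability at least $1-1/(2k)$.

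We show that a regular attempt either enlarges $\mathcal A$ or completes the round. By (8) for the singular vectors and by (9),
$$\|K\|_F\le\rho/400,\qquad\|u_j\|\le\rho/100.$$
So the attempt passes the test in step 3. Write $a_j=\pi z'$, where $z'$ is a cut. Since $\|B^Tz'\|\le2$,
$$\langle z',u_j\rangle=3\langle\Omega^TB^Tz',\Omega^T\omega_j\rangle\ge3\Big(\frac25-\frac2{200}\Big)>1.$$
Lemma 3.1(b) then gives
$$\langle z_j,u_j\rangle\ge1.\tag{11}$$

By Lemma 3.1(c), $z_j=t\bar z_i+\zeta$ for some $i$ and $t$, with $\|\zeta\|\le1/\rho$. Put $\bar p_j=tB^T\bar z_i$. Then
$$\|p_j-\bar p_j\|\le\frac1{500},\qquad\|K^Tz_j-\Omega^T\bar p_j\|\le\frac1{400},\qquad|\langle\zeta,u_j\rangle|\le\frac1{100}.\tag{12}$$
Inequality (8) is homogeneous, so it applies to $\bar p_j$. It yields
$$\big|\,\|K^Tz_j\|-\|p_j\|\,\big|\le\frac{\|p_j\|}{200}+\frac1{100}.$$

Suppose that step 4 adds nothing. Then every $\|K^Tz_j\|$ is at most $5.035$. Hence $\|p_j\|\le5.1$ and $\|\bar p_j\|\le6$ for all $j$. By (8), (11) and (12),
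$$\langle p_j,\omega_j\rangle\ge\frac{0.99}3-\frac6{200}-\frac1{500}>\frac14.$$

Let $V$ be the span of the vectors picked in step 5. Every $p_j$ is within $1/8$ of $V$. Therefore $\langle p_j,P_V\omega_j\rangle\ge1/8$ and $\|P_V\omega_j\|\ge1/48$. Since the $\omega_j$ are orthonormal,
$$\dim V\ge\sum_j\|P_V\omega_j\|^2\ge\frac d{2\cdot48^2}>\frac d{5000}.$$
The round is completed, as claimed.

*Proof of (a) and (c).* Each round lowers $d$ by a fixed fraction. There are thus $O(\log k)$ rounds, each retaining $m_0$ vectors. The stopping rule gives the stated group size. This proves (a).

A round has $O(d\Lambda_*)$ regular attempts, and hence $O(d\Lambda_*/k)$ other attempts in expectation. An attempt costs $O(k)$ calls unless it reaches step 5, in which case it costs $O(dk)$. At most one regular attempt reaches step 5. Since $d\le k$, the round costs $O(kd\Lambda_*)$ calls in expectation. Summing over the geometrically decreasing values of $d$, and adding $O(s)$ passes for the Gram matrix, proves (c).

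*Proof of (b).* Let $z_1,\dots,z_{s'}$ now denote all selected cuts, in order of selection. If $z_l$ is selected in a round of dimension $d$, then $d\ge s-l+1$. Step 5 and $Q\succeq(d/s)I$ imply
$$\operatorname{dist}\big(U^Tz_l,\ \operatorname{span}\{U^Tz_i:i<l\}\big)\ge\frac18\sqrt{\frac{s-l+1}s}.$$
Consequently
$$\operatorname{vol}(U^Tz_1,\dots,U^Tz_{s'})\ge8^{-s}\sqrt{s!/s^s}\ge(8\sqrt e)^{-s}.\tag{13}$$

Let $W_0$ be the span of the untouched cuts, and let $W_1$ be its orthogonal complement in the old space $W$. Put $Y=(P_{W_1}y_1,\dots,P_{W_1}y_s)$. Then $P_{W_1}=YU^T$ and $\|Y\|\le\sqrt kZ\le e^\Lambda$.

Complete the vectors in (13) with an orthonormal basis of the final space $D$, and apply $Y$. Since $\dim D\le s/\Lambda$, this gives
$$(8\sqrt e)^{-s}\operatorname{vol}Y\le e^{s}\operatorname{vol}(P_{W_1}z_1,\dots,P_{W_1}z_{s'}).$$

Let $v_0$ be the volume of the untouched cuts. The old bundle has volume $v_0\operatorname{vol}Y$. The new bundle has volume
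$$v_0\operatorname{vol}(P_{W_0^\perp}z_1,\dots,P_{W_0^\perp}z_{s'})\ge v_0\operatorname{vol}(P_{W_1}z_1,\dots,P_{W_1}z_{s'}),$$
because $W_1\subset W_0^\perp$. Since $8e^{3/2}<e^4$, the ratio of the new volume to the old is at least $e^{-4s}$. In particular, the new bundle is linearly independent. ∎
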